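# Minimum Maximal Flow Problem: How Many Criteria Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shigeno, Takahashi and Yamamoto formulated the minimum maximal flow problem on a network $(V,E)$ as an optimization over an efficient set with $|E|$ linear criteria. We ask how many criteria, defined on the set of feasible flows, are needed to preserve the optimum solutions. We construct acyclic networks that need $(1-o(1))|E|$ criteria whenever each criterion is concave and is the sum of a piecewise linear and a real analytic function. This covers concave polynomials of any degree. For arbitrary continuous quasiconcave criteria, we show that some networks need $|E|/3-O(1)$ criteria and that others need $|V|\log_2|V|-O(|V|)$. The restriction in the first bound cannot be dropped for our networks: their maximal flows form the efficient set of fewer than $2|V|$ concave piecewise polynomial criteria.

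**Key words:** Maximal flow, Efficient set, Reduction of criteria, Lower bound, Borsuk–Ulam theorem

## 1. Introduction

When flow can be added to a network but never withdrawn, augmentation may come to a halt well below the maximum flow value. The flows at which it halts are those that no other feasible flow dominates arc by arc. They are therefore the efficient points of a multicriteria program with one criterion for each arc. Since the cost of many methods for such programs grows rapidly with the number of criteria, one would like to describe the same flows by fewer of them.

Consider a network with node set $V$, arc set $E$, source $s$, sink $t$ and capacity vector $c$. Let $X$ be the polytope of *feasible flows*, that is, of vectors $x\in R^E$ with $0\le x\le c$ that satisfy conservation at every node other than $s$ and $t$. Let $\phi(x)$ be the net flow out of $s$. A flow $x\in X$ is *maximal* if $x'\in X$ and $x'\ge x$ imply $x'=x$. The minimum maximal flow problem of Shi and Yamamoto [14] is

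$$(mmF)\qquad\left|\begin{array}{ll}\text{minimize}&\phi(x)\\ \text{subject to}&x\text{ is a maximal flow.}\end{array}\right.$$

Shigeno, Takahashi and Yamamoto [15] solved $(mmF)$ as an optimization over the efficient set of the $|E|$ criteria $x_h$, $h\in E$. They pointed out that this number is an obstacle to methods designed for few criteria, such as [2, 16]. Their own algorithm generates the vertices of polyhedra of dimension $|E|$.

Our aim is to find out how far the number of criteria can be lowered. The new criteria must be functions of the flow alone, without auxiliary variables. They may be nonlinear and may depend in any way on the network and its capacities. For the lower bounds we require only that they preserve the set of optimum solutions. We prove the following.

1. For every $\varepsilon>0$ there are acyclic networks with $|E|=\Theta(|V|^2)$ that need $(1-\varepsilon)|E|$ criteria, if each criterion is concave and is the sum of a piecewise linear and a real analytic function (Corollary 4.5). The formulation of [15] is thus asymptotically optimal in this class.
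2. With arbitrary continuous quasiconcave criteria, some acyclic networks need $(|E|-7)/3$ criteria, and some networks with cycles need $|V|\log_2|V|-O(|V|)$ (Theorem 4.6).
3. For the networks in the first result, the least number of continuous concave criteria lies between $|V|-5$ and $2|V|$. The upper bound is achieved by piecewise polynomials whose efficient set is exactly the set of maximal flows (Theorem 5.1).

No complexity assumption is used, and none of the networks has parallel arcs.

Section 2 gives the definitions and reviews earlier work. Section 3 develops a differential and a topological technique for bounding the number of criteria, and Section 4 applies them to networks. Section 5 presents the formulation with few criteria. Section 6 states what remains open.

## 2. Preliminaries on Formulations and Criteria

**Definition 2.1.** Let $f=(f_1,\dots,f_p):X\to R^p$. A flow $x\in X$ is *efficient* for $f$ if $x'\in X$ and $f(x')\ge f(x)$ imply $f(x')=f(x)$. We call $f$ *exact* if its efficient flows are precisely the maximal flows. We call $f$ *valid* if the problem

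$$(P_f)\qquad\left|\begin{array}{ll}\text{minimize}&\phi(x)\\ \text{subject to}&x\text{ is efficient for }f\end{array}\right.$$

has the same set of optimum solutions as $(mmF)$.

An exact $f$ is valid. Preserving only the optimum value would be too weak a requirement, since a single linear criterion exposing an optimum vertex does that.

Some form of concavity must also be required. The gap function $\max\{\sum_h(x'_h-x_h)\mid x'\in X;\ x'\ge x\}$ is nonnegative and vanishes exactly at the maximal flows; see, e.g., Yamamoto and Zenke [18]. Its negative is therefore a single exact criterion, but a convex one.

**Definition 2.2.** A function on a polytope is *regular* if it is concave and is the sum of a continuous piecewise linear function with finitely many pieces and a function that is real analytic on an open set containing the polytope.

We call a map regular, concave or quasiconcave if all its components are so.

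The removal of criteria without changing the efficient set was studied by Gal and Leberling [6] for linear programs and by Malinowska [12] for convex programs. The work closest to our question is that of Thoai [17], who reduces the number of criteria and the dimension of a linear multicriteria program with a view to optimization over the efficient set. Related notions of reduction appear in Brockhoff and Zitzler [3], Kabra et al. [9] and the recent preprint [19]. Other approaches to $(mmF)$ are given by Gotoh et al. [8], Yamamoto and Zenke [18], and Lu et al. [11]. We know of no earlier lower bound on the number of criteria for $(mmF)$, even for linear criteria.

We will obtain our bounds by restricting $f$ to a cube inside $X$. Let $A$ be a finite set, let $Q=[0,1]^A$, and let $\Delta$ be a nonempty family of subsets of $A$ that is closed under taking subsets. Write $\operatorname{supp}y=\{h\mid y_h\ne0\}$ and

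$$Q_T=\{y\in Q\mid\operatorname{supp}y\subseteq T\},\qquad\Sigma=\{y\in Q\mid\operatorname{supp}y\in\Delta\}.$$

We regard $R^T$ as a subspace of $R^A$ and write $\operatorname{ri}$ for relative interior.

**Definition 2.3.** A continuous quasiconcave map $g:Q\to R^p$ *represents* $\Delta$ if

$$y\in\Sigma,\quad y'\in Q,\quad g(y')\ge g(y)\quad\Longrightarrow\quad g(y')=g(y)\ \text{ and }\ y'\in\Sigma.\tag{2.1}$$

The *fiber* of $y\in\Sigma$ is $K(y)=\{y'\in Q\mid g(y')=g(y)\}$.

**Lemma 2.4.** *If $g$ represents $\Delta$ and $y\in\Sigma$, then $K(y)$ is a compact convex subset of $\Sigma$, and the union of the supports of its points belongs to $\Delta$.*

*Proof.* By (2.1), $K(y)=\{y'\in Q\mid g(y')\ge g(y)\}\subseteq\Sigma$. This set is compact by continuity and convex by quasiconcavity. The union of the supports is the support of an average of finitely many of its points. □

## 3. Differential and Topological Techniques

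Throughout this section $g:Q\to R^p$ represents $\Delta$. We first show that on a face contained in $\Sigma$, regular criteria depend on at most $p$ linear functions.

**Lemma 3.1.** *Suppose that $g$ is regular and $T\in\Delta$. Then there is a subspace $W\subseteq R^T$ with $\dim W\ge|T|-p$ such that $g(y)=g(y')$ whenever $y,y'\in Q_T$ and $y-y'\in W$.*

*Proof.* We may assume $T\neq\emptyset$, and we work in $R^T$. Cut $Q_T$ by finitely many hyperplanes into full-dimensional *pieces*, on each of which the piecewise linear parts of all the $g_i$ are affine.

We first find $W$ locally. In the interior of one piece choose a point $y^0$ at which the rank $r$ of the Jacobian $Dg$ is largest. After renumbering, $\nabla g_1,\dots,\nabla g_r$ form a basis of the span of all the gradients throughout a small ball $O$ around $y^0$. Put $W=\ker Dg(y^0)$.

Let $y\in O$ and $w\in\ker Dg(y)$. By the constant rank theorem there is a smooth curve $\gamma$ in $K(y)\cap O$ with $\gamma(0)=y$ and $\gamma'(0)=w$. Since $K(y)$ is convex, $g$ is constant on the segment from $y$ to $\gamma(\tau)$. Hence

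$$(\gamma(\tau)-y)^\top\nabla^2g_i(y)\,(\gamma(\tau)-y)=0.$$

Dividing by $\tau^2$ and letting $\tau\to0$ gives $w^\top\nabla^2g_i(y)w=0$. The Hessian is negative semidefinite, so $\nabla^2g_i(y)w=0$.

By symmetry of the Hessian, for each fixed $v$ the vector $\nabla^2g_i(y)v$ is orthogonal to $\ker Dg(y)$. It is thus a linear combination of $\nabla g_1(y),\dots,\nabla g_r(y)$, with coefficients continuous in $y$. Now fix $w\in W$. As long as $y^0+\tau v\in O$, the functions

$$\zeta_i(\tau)=w^\top\nabla g_i(y^0+\tau v),\qquad i=1,\dots,p,$$

satisfy a homogeneous linear system of differential equations with $\zeta(0)=0$. They therefore vanish, and the directional derivative $\partial_wg$ is zero on $O$.

Next we extend this to $Q_T$. The analytic part of $g_i$ has a constant derivative in direction $w$ on $O$, and hence on $\operatorname{ri}Q_T$ by the identity theorem. Consequently $\partial_wg$ is constant in the interior of each piece. Suppose that it is zero in one piece, and consider a second piece sharing a facet with it.

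- If $w$ is parallel to the facet, continuity shows that the piecewise linear parts have the same slope in direction $w$ on both pieces. Thus $\partial_wg=0$ in the second piece.
- Otherwise, take a line in direction $w$ through a relative interior point of the facet. It meets the interiors of both pieces. On its intersection with $Q_T$ each $g_i$ is concave, and is constant, hence maximal, on the segment in the first piece. By (2.1), $g$ is constant on the whole intersection. Again $\partial_wg=0$ in the second piece.

The pieces are connected through common facets, so $\partial_wg=0$ in the interior of every piece. By continuity, $g$ is constant on every segment of $Q_T$ parallel to $w$. □

For criteria that are not regular we use a game. It is a version of the adversary game for learning with equivalence queries; see Angluin [1].

**Definition 3.2.** The *game on $\Delta$* starts at $T=\emptyset$. In each round the opponent names a set $T'\in\Delta$ containing $T$. The player then chooses $h\in A\setminus T'$ with $T\cup\{h\}\in\Delta$ and adds it to $T$. The game ends when no such $h$ exists. The *depth* of $\Delta$ is the largest number of additions that the player can guarantee.

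Call a set $T\in\Delta$ *enclosing*, with *witness* $y\in Q_T$, if

$$K(y)\cap Q_T\subseteq\operatorname{ri}Q_T.$$

The empty set is enclosing, with witness $0$.

We use two classical results. The Borsuk–Ulam theorem [13] says that a continuous map from the sphere $S^{d-1}$ to $R^{d-1}$ takes the same value at some pair of antipodal points. Kakutani's theorem [10] says that a set-valued map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point if it has a closed graph and nonempty convex values. The next proof follows the use of the Borsuk–Ulam theorem in the theory of nonlinear widths; see DeVore et al. [5].

**Lemma 3.3.** *If $T\ne\emptyset$ is enclosing, then $p\ge|T|+1$.*

*Proof.* Replacing the witness by another point of its fiber, we may assume that $y$ is an extreme point of $K(y)\cap Q_T$. Since $y\in\operatorname{ri}Q_T$, there is a sphere $S\subseteq R^T$ centered at $0$ with $y+S\subseteq Q_T$.

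Suppose $p\le|T|$. Apply the Borsuk–Ulam theorem to

$$v\longmapsto\bigl(g_i(y+v)-g_p(y+v)\bigr)_{i=1,\dots,p-1}.$$

We obtain $v\in S$ such that all components of $g(y+v)-g(y-v)$ are equal. The two vectors are then comparable, and (2.1) shows that they coincide. The common fiber of $y+v$ and $y-v$ is convex and so contains $y$. This contradicts the extremality of $y$. □

**Lemma 3.4.** *Let $T$ be enclosing with witness $y$. Suppose that $h\notin T$, that $T\cup\{h\}\in\Delta$, and that coordinate $h$ vanishes on $K(y)$. Then $T\cup\{h\}$ is enclosing.*

*Proof.* Put $P=Q_{T\cup\{h\}}$ and $K_0=K(y)\cap P$, so that $K_0\subseteq\operatorname{ri}Q_T$. Let $D$ be the union of the facets of $P$ other than $Q_T$. The compact set $g(D)$ does not contain $g(y)$. Hence there is $\eta$ with $0<\eta<\operatorname{dist}(K_0,D)$ such that

$$z\in P,\quad\operatorname{dist}(z,K_0)\le\eta\quad\Longrightarrow\quad K(z)\cap D=\emptyset.\tag{3.1}$$

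The set $Y=\{v\in R^T\mid\operatorname{dist}(v,K_0)\le\eta\}$ is a compact convex subset of $Q_T$, and $y$ lies in its interior in $R^T$. For $v\in Y$ let $z(v)\in P$ agree with $v$ on $T$ and have coordinate $h$ equal to $\eta-\operatorname{dist}(v,K_0)$. Then $z(v)\notin K_0$ and $\operatorname{dist}(z(v),K_0)\le\eta$. Define

$$\Gamma(v)=K(z(v))\cap Q_T.$$

If some $\Gamma(v)$ is empty, then by (3.1) the fiber of $z(v)$ meets no facet of $P$, and $z(v)$ is the required witness.

Suppose that no $\Gamma(v)$ is empty. The map $\Gamma$ has convex values and a closed graph. Let $\pi:R^T\to Y$ be the radial retraction with center $y$. Kakutani's theorem, applied on $Y\times Q_T$ to

$$(v,u)\longmapsto\{\pi(v+y-u)\}\times\Gamma(v),$$

gives $v\in Y$ and $u\in\Gamma(v)$ with $v=\pi(v+y-u)$.

If $v+y-u\in Y$, then $y=u\in\Gamma(v)$. Otherwise $v$ lies on the boundary of $Y$, so that $z(v)=v$ and $v\in\Gamma(v)$. Moreover $v+y-u=y+\mu(v-y)$ for some $\mu>1$, and therefore

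$$y=\frac1\mu\,u+\Bigl(1-\frac1\mu\Bigr)v\in\Gamma(v).$$

In both cases $g(z(v))=g(y)$, which contradicts $z(v)\notin K_0$. □

**Theorem 3.5.** *If $g:Q\to R^p$ represents a family $\Delta$ of depth $d\ge1$, then $p\ge d+1$.*

*Proof.* When the current set $T$ is enclosing with witness $y$, let the opponent name the union of the supports of the points of $K(y)$. This set contains $T$ and belongs to $\Delta$ by Lemma 2.4. By Lemma 3.4, every legal reply produces another enclosing set. The player can make $d$ additions, so some enclosing set has $d$ elements. Lemma 3.3 completes the proof. □

## 4. Lower Bounds for the Minimum Maximal Flow Problem

Let $H$ be a directed graph with node set $U$, arc set $A$ and two distinct nodes $a,b\in U$. Let $\Delta(H)$ be the family of subsets of $A$ that contain neither a directed cycle nor a directed $a$–$b$ path.

The network $N(H)$ has node set $U\cup\{s,t,s',t'\}$ and the following arcs, where $B=|A|+1$.

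| Arcs | Capacity |
|---|---|
| the arcs of $A$, and $(s,a)$, $(b,t)$ | $1$ |
| $(s,s')$, $(t',t)$ | $B$ |
| $(s',t')$, and $(s',i)$, $(i,t')$ for all $i\in U$ | $B+1$ |

It is built around the Wheatstone bridge, the familiar network in which a maximal flow need not be maximum; cf. [4]. It is acyclic when $H$ is. Arcs of capacity $B+1$ are never saturated, because at most $B$ units pass through each of $s'$ and $t'$.

For $y\in Q=[0,1]^A$ and $\xi\in[0,1]$, define a flow $\chi(y,\xi)$ by sending

- $1-y_h$ units along $s,s',i,j,t',t$ for each $h=(i,j)\in A$;
- $\xi$ units along each of $s,a,t',t$ and $s,s',b,t$;
- $B-\xi-\sum_{h\in A}(1-y_h)\ge0$ units along $s,s',t',t$.

This flow is feasible and depends affinely on $(y,\xi)$. It saturates $(s,s')$ and $(t',t)$ and has value $B+\xi$. Its unsaturated arcs in $A$ are those of $\operatorname{supp}y$.

**Lemma 4.1.** *A feasible flow of $N(H)$ is maximal if and only if*

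*(i) it saturates $(s,s')$ and $(t',t)$;*

*(ii) its unsaturated arcs in $A$ contain no directed cycle; and*

*(iii) it saturates $(s,a)$, or its unsaturated arcs in $A$ contain no $a$–$b$ path.*

*Proof.* No arc enters $s$ or leaves $t$. By flow decomposition, $x$ is therefore maximal exactly when its unsaturated arcs contain no directed cycle and no $s$–$t$ path. Conservation gives

$$x_{(s,s')}+x_{(s,a)}=x_{(t',t)}+x_{(b,t)}.\tag{4.1}$$

If both arcs in (i) are unsaturated, so is the path $s,s',t',t$. If only $(t',t)$ is unsaturated, (4.1) gives $x_{(s,a)}<1$, and the path $s,a,t',t$ is unsaturated. The case of $(s,s')$ is symmetric. Thus (i) is necessary.

Under (i), no unsaturated cycle or $s$–$t$ path visits $s'$ or $t'$, and $x_{(s,a)}=x_{(b,t)}$. Maximality is then equivalent to (ii) and (iii). □

**Lemma 4.2.** *Let $f$ be valid for $N(H)$. Then $\chi(y,0)$ is efficient if and only if $\operatorname{supp}y\in\Delta(H)$. If $f$ is continuous and quasiconcave, then $g(y)=f(\chi(y,0))$ represents $\Delta(H)$. If $f$ is regular, so is $g$.*

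*Proof.* By Lemma 4.1, every maximal flow has value at least $B$, and $\chi(y,0)$ is maximal exactly when $\operatorname{supp}y\in\Delta(H)$. Taking $y=0$ shows that the optimum value is $B$. By validity, a flow of value $B$ is efficient exactly when it is maximal. This proves the first assertion.

A flow with the same criterion values as an efficient flow is itself efficient, so (2.1) follows. Continuity, quasiconcavity and regularity are preserved by composition with an affine map. □

We now define the graph $H_{k,\ell}$. A *block* consists of an entrance, $k$ left nodes, $k$ right nodes and an exit. It has $k^2$ *middle arcs*, one from each left node to each right node. It also has $2k$ *side arcs*, one from the entrance to each left node and one from each right node to the exit. The graph $H_{k,\ell}$ consists of $\ell$ blocks in series, the exit of each being the entrance of the next. Node $a$ is the first entrance and $b$ is the last exit.

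An arc set *crosses* a block if it contains a path from its entrance to its exit. Thus an arc set belongs to $\Delta(H_{k,\ell})$ exactly when it fails to cross some block.

Write $N_{k,\ell}=N(H_{k,\ell})$, and let $m=\ell k^2$ be the number of middle arcs. This network is acyclic, and

$$|V|=(2k+1)\ell+5,\qquad|E|=m+6k\ell+2\ell+7,\qquad m>|E|-3|V|.\tag{4.2}$$

For a middle arc $e$, let $D_e$ consist of $e$ and all side arcs of its block except the two adjacent to $e$. Put $T_e=A\setminus D_e$. Then $T_e\in\Delta(H_{k,\ell})$, whereas $T_e\cup\{e\}\notin\Delta(H_{k,\ell})$.

**Theorem 4.3.** *Every valid linear $f$ for $N_{k,\ell}$ has at least $m>|E|-3|V|$ criteria.*

*Proof.* Let $g$ be as in Lemma 4.2. For a middle arc $e$, let $y^e$ equal $1/2$ on $T_e$ and $0$ on $D_e$. The flow $\chi(y^e,0)$ is efficient. A point of a polytope is efficient for linear criteria exactly when it maximizes a weighted sum of them with positive weights [15, Theorem 2.2]. Let $\lambda^e$ be such a weight vector for this flow.

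The affine function $\lambda^eg$ attains its maximum over $Q$ at $y^e$, so its coefficient at each middle arc other than $e$ is zero. Its coefficient at $e$ is nonzero. Otherwise increasing $y_e$ would keep the flow efficient, contrary to Lemma 4.2. The linear parts of the $m$ functions $\lambda^eg$ are therefore independent, and $p\ge m$. □

This argument fails for nonlinear criteria, whose gradients vary from point to point. We instead find a point at which several faces $Q_{T_e}$ meet and whose fiber leaves all of them.

**Theorem 4.4.** *For every $\varepsilon\in(0,1)$ there is $\ell_0(\varepsilon)$ such that, for all $\ell\ge\ell_0(\varepsilon)$ and all $k\ge1$, every valid regular $f$ for $N_{k,\ell}$ has at least $(1-\varepsilon)m$ criteria.*

*Proof.* Choose an integer $\nu\ge2$ with $\nu(1-\varepsilon/2)^{\nu-1}\le1/2$, and put $\ell_0=\max\{4\nu^3,\lceil2/\varepsilon\rceil\}$. Suppose $p<(1-\varepsilon)m$, and let $g$ be as in Lemma 4.2.

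For each middle arc $e$ apply Lemma 3.1 to $T_e$. Let $W_e$ consist of the vectors of the resulting subspace that are supported on middle arcs. Then

$$\dim W_e\ge m-1-p\ge\varepsilon m/2.$$

Each middle arc $h$ defines a coordinate functional $w\mapsto w_h$ on $W_e$. Choose a set $I_e$ of middle arcs whose functionals form a basis of the dual space of $W_e$. Then $|I_e|\ge\varepsilon m/2$.

Draw middle arcs $e_1,\dots,e_\nu$ independently and uniformly, and consider three events.

(a) *Two of the draws lie in the same block.* This has probability at most $\nu^2/(2\ell)\le1/16$.

(b) *For some $i$, no $j\ne i$ has $e_j\in I_{e_i}$.* This has probability at most $\nu(1-\varepsilon/2)^{\nu-1}\le1/2$.

(c) *For some $i\ne j$, we have $e_j\in I_{e_i}$, and the functional of $e_j$ on $W_{e_i}$ is a linear combination of those of the $e_l$ with $l\ne j$.* Fix $i$, $j$ and all draws except $e_j$. The span in question has dimension at most $\nu-1$, so it contains the functionals of at most $\nu-1$ members of $I_{e_i}$. Hence (c) has probability at most $\nu^3/m\le1/4$.

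These bounds sum to less than one, so we can fix an outcome in which none of the events occurs. Form a directed graph on $\{1,\dots,\nu\}$ with an arc from $i$ to $j\ne i$ whenever $e_j\in I_{e_i}$. Since (b) fails, it contains a directed cycle. Let $Z$ be the node set of this cycle.

Define $y\in Q$ to be $0$ on $\bigcup_{j\in Z}D_{e_j}$ and $1/2$ elsewhere. Then $y\in Q_{T_{e_i}}$ for every $i\in Z$. The only middle arcs on which $y$ vanishes are the $e_j$ with $j\in Z$.

Let $j\in Z$, and let $i$ be its predecessor on the cycle. Since (c) fails, there is $w^j\in W_{e_i}$ that equals $1$ at $e_j$ and $0$ at every $e_l$ with $l\ne j$. For sufficiently small $\tau>0$ we have $y+\tau w^j\in Q_{T_{e_i}}$, and hence $y+\tau w^j\in K(y)$ by Lemma 3.1. By Lemma 2.4,

$$y'=y+\frac{\tau}{|Z|}\sum_{j\in Z}w^j\in K(y)\subseteq\Sigma.$$

However, $y'$ is positive on every middle arc. Since (a) fails, it is also positive on the two side arcs adjacent to each $e_j$ with $j\in Z$. In the remaining blocks it is positive on all side arcs. Its support therefore crosses every block, which contradicts $y'\in\Sigma$. □

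**Corollary 4.5.** *(i) For every $\varepsilon\in(0,1)$ there are arbitrarily large acyclic networks with $|E|=\Theta(|V|^2)$ for which every valid regular $f$ has at least $(1-\varepsilon)|E|$ criteria. The implied constants depend only on $\varepsilon$.*

*(ii) There are acyclic networks with arbitrarily large $|E|/|V|$ for which every valid regular $f$ has more than $|E|-4|V|$ criteria.*

*Proof.* For (i), fix $\ell=\ell_0(\varepsilon/2)$ and let $k\to\infty$. By (4.2), $m/|E|\to1$ and $|E|/|V|^2\to1/(4\ell)$.

For (ii), take $k\ge2$ and $\ell=\ell_0(1/k)$. Then $|E|/|V|\ge k/2$ and $p\ge m-k\ell>|E|-4|V|$. □

We now drop regularity. The strategy in the proof of (ii) below is the usual binary insertion adversary; see Goldman et al. [7] for the learning of total orders.

**Theorem 4.6.** *(i) Every valid continuous quasiconcave $f$ for $N_{k,\ell}$ has at least $|V|-5$ criteria. For $k=1$ this number equals $(|E|-7)/3$.*

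*(ii) For every $n\ge2$ there is a network with $n+6$ nodes for which every valid continuous quasiconcave $f$ has more than*

$$\sum_{i=1}^n\lfloor\log_2i\rfloor\ \ge\ n\log_2n-3n$$

*criteria.*

*Proof.* By Lemma 4.2 and Theorem 3.5, it suffices to bound the depth of $\Delta(H)$ from below.

(i) In each block fix $k$ paths from entrance to exit that have no inner node in common. Each has three arcs, and the player uses only arcs of these paths. The opponent's set $T'$ fails to cross some block, so it misses an arc of each fixed path in that block. The player selects one of these $k$ paths having the fewest arcs in $T$, and adds an arc of it that is not in $T'$.

Under this rule a path is completed only after all $k$ paths of its block have received two arcs. The player's set therefore crosses all blocks only if it has at least $(2k+1)\ell$ arcs. Thus the first $(2k+1)\ell-1$ additions are legal, and $p\ge(2k+1)\ell=|V|-5$. For $k=1$ this is $3\ell$, while $|E|=9\ell+7$.

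(ii) Let $H$ be the complete directed graph on $\{1,\dots,n\}$, without loops, together with two isolated nodes $a$ and $b$. Then $\Delta(H)$ is the family of acyclic arc sets.

Suppose that reachability in $T$ linearly orders the nodes $1,\dots,i-1$, and that $T$ touches no other node. There are $i$ positions at which node $i$ can be inserted. While an interval of $q\ge2$ positions is consistent with $T$, the player takes a node $j$ that splits it into intervals of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. The acyclic set $T'$ misses at least one of the arcs $(i,j)$ and $(j,i)$, and the player adds a missing one. This is legal, because at least $\lfloor q/2\rfloor\ge1$ consistent positions remain.

It takes at least $\lfloor\log_2i\rfloor$ additions to reach a single position, and then $T$ linearly orders $1,\dots,i$. Summing over $i$ gives the bound on the depth. The displayed inequality follows from $n!\ge(n/4)^n$. □

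## 5. A Formulation with Few Criteria

For $N_{k,\ell}$ with $k$ large, Theorem 4.6(i) is much weaker than Theorem 4.4. We show that it is nevertheless asymptotically within a factor of two of the truth. The idea is that piecewise polynomial criteria can measure different sums of middle arcs in different parts of one face, which Lemma 3.1 rules out for regular criteria.

**Theorem 5.1.** *For all $k,\ell\ge1$, the network $N_{k,\ell}$ has an exact $f$ with $(4k-1)\ell+3<2|V|$ criteria, each of which is concave, piecewise polynomial and twice continuously differentiable.*

*Proof.* We construct convex functions to be minimized; their negatives are the criteria. For $x\in X$ put

$$y_h=1-x_h\quad(h\in A),\qquad z=1-x_{(s,a)},\qquad\sigma=2B-x_{(s,s')}-x_{(t',t)}.$$

Let $L_r$ be the set of side arcs of block $r$, and let $u$ be the restriction of $y$ to all side arcs.

Below, $T$ ranges over the sets with $|T|\ge2$ that are contained in some $L_r$. For $T\subseteq L_r$, let $w_T\in[0,k^2]$ be the sum of $y_e$ over the middle arcs $e$ whose two adjacent side arcs belong to $T$. Put

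$$\psi_T=\prod_{h\in T}\Bigl(y_h\prod_{h'\in L_r\setminus T}\max\{0,y_h-y_{h'}\}^3\Bigr).$$

This is a $C^2$ function of $u$. It is positive exactly when the coordinates in $T$ are positive and exceed all other coordinates in $L_r$. In particular, for each $r$ and $j$, at most one $T\subseteq L_r$ with $|T|=j$ has $\psi_T>0$.

Define

$$\rho_r=\sum_{T\subseteq L_r}\psi_T^2w_T,\qquad\rho=\prod_{r=1}^{\ell}\rho_r.$$

A positive term of $\rho_r$ shows that $\operatorname{supp}y$ crosses block $r$. Conversely, if $\operatorname{supp}y$ crosses this block, the term for $T=L_r\cap\operatorname{supp}y$ is positive. By Lemma 4.1,

$$x\text{ is maximal}\quad\Longleftrightarrow\quad\sigma+\rho^2z^2=0.\tag{5.1}$$

For positive constants $\kappa$ and $\kappa'$, our functions are the $2k\ell$ coordinates of $u$, the negative of their sum, and

$$\begin{aligned}F_{rj}&=\kappa|u|^2+\sum_{T\subseteq L_r,\ |T|=j}\psi_T^2w_T^2\qquad(1\le r\le\ell,\ 2\le j\le2k),\\ F_0&=\kappa|u|^2+\sum_T\psi_T^2(k^2-w_T)^2,\\ G&=\kappa'F_0+\sigma+\rho^2z^2.\end{aligned}$$

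There are $(4k-1)\ell+3$ of them.

*Convexity.* Let dots denote derivatives along an arbitrary line, evaluated at a point of $X$. Let $C$ denote constants that depend only on $k$ and $\ell$. For a $C^2$ function $\psi$ and an affine function $w$,

$$\begin{aligned}(\psi^2w^2)^{\cdot\cdot}&=2\psi^2\dot w^2+8\psi w\dot\psi\dot w+2w^2\dot\psi^2+2\psi w^2\ddot\psi\\ &\ge\psi^2\dot w^2-14w^2\dot\psi^2+2\psi w^2\ddot\psi,\end{aligned}\tag{5.2}$$

because the difference of the two sides is $(\psi\dot w+4w\dot\psi)^2$. Put

$$\Theta=|\dot u|^2+\sum_T\psi_T^2\dot w_T^2.$$

By compactness, $|\dot\psi_T|\le C|\dot u|$ and $|\ddot\psi_T|\le C|\dot u|^2$. Apply (5.2) with $\psi=\psi_T$, and with $w=w_T$ or $w=k^2-w_T$. For sufficiently large $\kappa$ we obtain $\ddot F_{rj}\ge0$ and $\ddot F_0\ge\Theta$.

Furthermore,

$$\begin{aligned}\dot\rho_r&=\sum_{T\subseteq L_r}\bigl(\psi_T^2\dot w_T+2\psi_T\dot\psi_Tw_T\bigr),\\ \ddot\rho_r&=\sum_{T\subseteq L_r}\bigl(4\psi_T\dot\psi_T\dot w_T+2(\dot\psi_T^2+\psi_T\ddot\psi_T)w_T\bigr).\end{aligned}$$

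Every $\dot w_T$ here is multiplied by $\psi_T$. Hence $\dot\rho_r^2\le C\Theta$ and $|\ddot\rho_r|\le C\Theta$. By the product rule, $\rho$ satisfies bounds of the same form. Applying (5.2) with $\psi=\rho$ and $w=z$ gives $(\rho^2z^2)^{\cdot\cdot}\ge-C\Theta$. Since $\sigma$ is affine, $G$ is convex for sufficiently large $\kappa'$.

*Maximal flows are efficient.* Let $x$ be maximal, and suppose that none of the functions is larger at $x'\in X$ than at $x$. The coordinates of $u$ and the negative of their sum force the two flows to have the same $u$, and hence the same values $\psi_T$.

For fixed $u$, the sum in $F_{rj}$ has at most one term with $\psi_T>0$. Therefore $w_T(x')\le w_T(x)$ whenever $\psi_T>0$. A strict inequality would make $F_0$ larger at $x'$, so all these are equalities. Thus all functions other than $G$ agree at $x$ and $x'$. By (5.1),

$$G(x)=\kappa'F_0(x)=\kappa'F_0(x')\le G(x'),$$

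so $G$ agrees as well. Hence $x$ is efficient.

*Other flows are not efficient.* If $x$ is not maximal, take $x'=\chi(y,1)$. This flow has the same $y$ as $x$, and it has $z=\sigma=0$. All functions other than $G$ depend only on $y$, and $G(x')<G(x)$ by (5.1). □

## 6. Conclusions

The $|E|$ criteria used in [15] are asymptotically optimal in the worst case among regular criteria, even if only the optimum solutions have to be preserved. With arbitrary continuous quasiconcave criteria, the worst-case number is still linear in $|E|$ and superlinear in $|V|$. On the other hand, there are networks for which concave polynomial or piecewise linear criteria must number $\Theta(|V|^2)$, while $\Theta(|V|)$ concave piecewise polynomial criteria are necessary and sufficient.

Theorem 5.1 concerns only the networks $N_{k,\ell}$, and we do not know whether $O(|V|)$ concave criteria suffice for every acyclic network. For general networks without parallel arcs, the worst-case number of continuous concave criteria lies between $\Omega(|V|\log|V|)$ and $O(|V|^2)$. Its exact order remains open.

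## References

1. D. Angluin, Queries and concept learning, *Machine Learning* **2** (1988) 319–342.
2. H.P. Benson, An all-linear programming relaxation algorithm for optimizing over the efficient set, *Journal of Global Optimization* **1** (1991) 83–104.
3. D. Brockhoff and E. Zitzler, Are all objectives necessary? On dimensionality reduction in evolutionary multiobjective optimization, in: *Parallel Problem Solving from Nature – PPSN IX* (Springer, Berlin, 2006).
4. P. Cenciarelli, D. Gorla and I. Salvo, Graph theoretic investigations on inefficiencies in network models, arXiv:1603.01983 (2016).
5. R.A. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Mathematica* **63** (1989) 469–478.
6. T. Gal and H. Leberling, Redundant objective functions in linear vector maximum problems and their determination, *European Journal of Operational Research* **1** (1977) 176–184.
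7. S.A. Goldman, R.L. Rivest and R.E. Schapire, Learning binary relations and total orders, *SIAM Journal on Computing* **22** (1993) 1006–1034.
8. J. Gotoh, N.V. Thoai and Y. Yamamoto, Global optimization method for solving the minimum maximal flow problem, *Optimization Methods and Software* **18** (2003) 395–415.
9. A. Kabra, M. Karzand, T. Lechner, N. Srebro and S. Wang, Score design for multi-criteria incentivization, in: *Symposium on Foundations of Responsible Computing* (2024).
10. S. Kakutani, A generalization of Brouwer's fixed point theorem, *Duke Mathematical Journal* **8** (1941) 457–459.
11. K. Lu, S. Mizuno and J. Shi, A mixed integer programming approach for the minimum maximal flow, *Journal of the Operations Research Society of Japan* **61** (2018) 261–271.
12. A.B. Malinowska, Changes of the set of efficient solutions by extending the number of objectives and its evaluation, *Control and Cybernetics* **31**, no. 4 (2002).
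13. J. Matoušek, *Using the Borsuk–Ulam Theorem* (Springer, Berlin, 2003).
14. J.M. Shi and Y. Yamamoto, A global optimization method for minimum maximal flow problem, *Acta Mathematica Vietnamica* **22** (1997) 271–287.
15. M. Shigeno, I. Takahashi and Y. Yamamoto, Minimum maximal flow problem: an optimization over the efficient set, *Journal of Global Optimization* **25** (2003) 425–443.
16. P.T. Thach, H. Konno and D. Yokota, Dual approach to minimization on the set of Pareto-optimal solutions, *Journal of Optimization Theory and Applications* **88** (1996) 689–707.
17. N.V. Thoai, Criteria and dimension reduction of linear multiple criteria optimization problems, *Journal of Global Optimization* **52** (2012) 499–508.
18. Y. Yamamoto and D. Zenke, Outer approximation method for the minimum maximal flow problem, *Journal of the Operations Research Society of Japan* **50** (2007) 14–30.
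19. Dimension reduction for comparison and optimization, preprint, arXiv:2612.42036.
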